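\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}

\def\w{{\bf w}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\g{{\bf g}}
\def\h{{\bf h}}
\def\vv{{\bf v}}
\def\bb{{\bf b}}
\def\dd{{\bf d}}
\def\R{\mathbb{R}}
\def\Phit{P_{hit}}
\def\Ssec{S_{sec}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Under-determined linear systems and the constants in the\\ escape through a mesh theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Many recovery guarantees for under-determined linear systems, among them Stojnic's bounds on the $\ell_q$-optimization thresholds \cite{StojnicLq}, rest on Gordon's escape through a mesh theorem. It says that the null space of an $m\times n$ Gaussian matrix meets a closed subset of the unit sphere of Gaussian width $\omega$ with probability at most $3.5e^{-t^2/18}$, provided that $t=\sqrt m-\frac1{4\sqrt m}-\omega>0$. The exact values of the two constants were left as an open problem in \cite{StojnicLq}. We prove that for all $m<n$ and all closed sets, convex or not, the probability is at most $e\,P(\chi_m\leq\omega)$. Boundaries of spherical caps reach $P(\chi_m\leq\omega)$ as $n\to\infty$. The worst case over $n$ is therefore determined within a factor $e$, for every $m$ and $\omega$. The main tool is a form of Gordon's comparison in the increasing convex order that has no auxiliary Gaussian term. We then show that the best replacement for $18$ is exactly $1$, and that $3.5$ can be replaced by $1$ at the same time. If $t\geq t_0>0$ and $m$ is large in terms of $t_0$, it can be replaced by $1/2$, and no smaller number works for all $t_0$. Without this restriction we only locate the best prefactor in $[2/\pi,1]$. When $m$ and $\omega^2$ are proportional to $n$, we also find the exact worst-case exponent.

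\vspace*{0.25in} \noindent {\bf Index Terms: under-determined linear systems; escape through a mesh; Gaussian comparison; $\ell_q$-minimization}.

\section{Introduction}
\label{sec:intro}

This paper is about the probability that a random under-determined system has a solution in a prescribed set. Throughout, $1\leq m<n$, the matrix $A$ is $m\times n$ with i.i.d. standard normal entries, and $Y$ is its null space.

The question comes up in sparse recovery. Given $\y=A\tilde\x$ with $\tilde\x$ supported on the last $k$ coordinates, and given $0<q\leq1$, one tries to find $\tilde\x$ by solving
\begin{eqnarray}
\mbox{min} & & \|\x\|_{q}\nonumber \\
\mbox{subject to} & & A\x=\y. \label{eq:lq}
\end{eqnarray}
Every such $\tilde\x$ is recovered if $Y$ misses the set
\begin{equation}
\Ssec=\Big\{\w\in S^{n-1}\ \Big|\ \sum_{i>n-k}|\w_i|^q\geq\sum_{i\leq n-k}|\w_i|^q\Big\},\label{eq:Ssec}
\end{equation}
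where $S^{n-1}$ is the unit sphere of $\R^n$ (see \cite[Theorem 1]{StojnicLq}). The guarantees of \cite{StojnicLq} are obtained by bounding the Gaussian width of such a set and converting the width into a probability. We determine how far the second step can be improved.

\subsection{Escape through a mesh}

Let $\g\in\R^m$, $\h\in\R^n$ and $z\in\R$ be standard normal, independent of each other and of $A$. A \emph{mesh} is a nonempty closed set $S\subset S^{n-1}$. We write
\begin{equation*}
X=X(\h)=\max_{\w\in S}\h^T\w,\qquad w_D(S)=EX,\qquad \xi=\min_{\w\in S}\|A\w\|,\qquad \Phit(S)=P(Y\cap S\neq\emptyset).
\end{equation*}
Norms without a subscript are Euclidean. Thus $w_D(S)$ is the Gaussian width, and $\Phit(S)=P(\xi=0)$. We also set $a_m=E\|\g\|$, $F_m(r)=P(\|\g\|\leq r)$ and $\Phi(r)=P(z\leq r)$.

Gordon's theorem \cite{Gordon88}, in the form used in \cite{StojnicLq}, states that
\begin{equation}
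\Phit(S)\leq C e^{-t^2/K}\qquad\mbox{whenever}\qquad t=\sqrt m-\frac{1}{4\sqrt m}-w_D(S)>0,\label{eq:gordon}
\end{equation}
with $C=3.5$ and $K=18$. Rudelson and Vershynin \cite{RV} have $C=2.5$. The remark after Theorem 2 of \cite{StojnicLq} asks for the exact values of $C$ and $K$.

The best bound of this form that we know of for general meshes is $e^{-(a_m-w_D(S))^2/2}$. It follows from Gordon's inequality $E\xi\geq a_m-w_D(S)$ and Gaussian concentration \cite[Corollary 3.3]{CRPW}. Stojnic's lifting method \cite{StojnicLift,StojnicLDP} replaces the width by exponential moments of $X$, which then have to be computed for the mesh at hand.

Much more is known when $S$ generates a convex cone, since $\Phit(S)$ is then a sum of conic intrinsic volumes. These concentrate \cite{ALMT,MT}, satisfy a central limit theorem \cite{GNP}, and are log-concave \cite{FW}. Circular cones are extremal, in the sense of majorization, among convex cones of a given statistical dimension \cite{Circ}. These results do not apply to (\ref{eq:Ssec}), even for $q=1$: the convex cone generated by $\Ssec$ is all of $\R^n$.

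\subsection{The worst mesh of a given width}

The best bound that can be deduced from the width alone is
\begin{equation*}
\Pi(n,m,\omega)=\sup\{\Phit(S)\ |\ S\subset S^{n-1},\ w_D(S)\leq\omega\},\qquad \Pi(\infty,m,\omega)=\sup_{n>m}\Pi(n,m,\omega).
\end{equation*}
Embedding a mesh in a larger space changes neither its width nor $\Phit$, so $\Pi$ is nondecreasing in $n$. Our main result is that for every $m\geq1$ and every $\omega>0$,
\begin{equation}
F_m(\omega)\ \leq\ \Pi(\infty,m,\omega)\ \leq\ e\,F_m(\omega).\label{eq:main}
\end{equation}
This holds however small the probabilities are. It comes from the following comparison. If $N:\R^m\to\R$ is $1$-Lipschitz and $\phi$ is nondecreasing and convex, then
\begin{equation}
E\phi\Big(\max_{\w\in S}N(A\w)\Big)\leq E\phi\big(N(\g)+w_D(S)\big).\label{eq:icx}
\end{equation}
For $\phi(x)=x$ and $N=\pm\|\cdot\|$ these are the Chevet--Gordon inequalities. For $m=1$ and $N(x)=x$ it is Gaussian concentration of $X$. In the usual distributional and moment forms of Gordon's comparison \cite{Gordon88,TOH,AL}, the right side contains the random variable $X$. In (\ref{eq:icx}) it contains only the mean of $X$.

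Section \ref{sec:free} proves (\ref{eq:icx}) and (\ref{eq:main}). Section \ref{sec:exp} shows that the best $K$ is $1$, finds the exact exponent of $\Pi$ in the linear regime, and applies it to (\ref{eq:lq}). Section \ref{sec:pre} treats the prefactor $C$. Section \ref{sec:conc} lists what remains open.

\section{Escape through a mesh: the dimension-free bound}
\label{sec:free}

\subsection{Dimension-free bound preliminaries}

We first recall the standard comparison, which will be needed in Sections \ref{sec:exp} and \ref{sec:pre}.

\begin{theorem}(Gaussian min-max theorem; \cite{Gordon88}, \cite[Theorem I.1]{TOH})
Let $S$ be a mesh and let $\psi$ be continuous on $S\times S^{m-1}$. For every $u\in\R$,
\begin{equation*}
P\Big(\min_{\w\in S}\max_{\|\y\|=1}\big(\y^TA\w+\psi(\w,\y)\big)+z\leq u\Big)\leq
P\Big(\min_{\w\in S}\max_{\|\y\|=1}\big(\g^T\y-\h^T\w+\psi(\w,\y)\big)\leq u\Big).
\end{equation*}\label{thm:gmt}
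\end{theorem}

With $\psi=0$ this compares $\xi+z$ with $\|\g\|-X$. The term $z$ blurs $\xi$ on a scale of order one, while in its lower tail $F_m$ changes by a constant factor on a much smaller scale. To reach (\ref{eq:main}) we need a comparison without $z$.

For an integrable random variable $V$ and $0<p<1$, put
\begin{equation*}
T_p(V)=\min_{u\in\R}\Big(u+\frac1pE(V-u)_+\Big).
\end{equation*}
This equals the average of the quantile function of $V$ over $(1-p,1)$; see \cite{RU}. Clearly $T_p(V+c)=T_p(V)+c$ and $|T_p(V)-T_p(V')|\leq E|V-V'|/p$. Also $E(V-u)_+=\sup_p p(T_p(V)-u)$. Hence, if $T_p(V)\leq T_p(V')$ for all $p$, then $E\phi(V)\leq E\phi(V')$ for all nondecreasing convex $\phi$.

\subsection{Dimension-free bound computation}

We will show that, for a $1$-Lipschitz $N$,
\begin{equation}
T_p\Big(\max_{\w\in S}N(A\w)\Big)\leq T_p(N(\g))+w_D(S).\label{eq:Tp}
\end{equation}
We interpolate a smoothed maximum, as in \cite{Chatterjee}, and average in two stages, as in \cite{Guerra}. The idea is to apply $T_p$ conditionally on $\h$, so that the minimizing $u$ can follow $\h$.

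Since $T_p$ is continuous in $L^1$, we may assume that $S$ is finite. After convolving $N$ with a narrow Gaussian kernel, we may also assume that $N$ is smooth, with $\|\nabla N\|\leq1$ and bounded higher derivatives. Fix $\lambda>0$. For $0\leq s\leq1$ set
\begin{equation*}
\vv_\w=\sqrt{1-s}\,A\w+\sqrt s\,\g,\qquad
H=\frac1\lambda\log\sum_{\w\in S}e^{\lambda(N(\vv_\w)+\sqrt s\,\h^T\w)},\qquad
\varphi(x)=\frac{\log(1+e^{\lambda x})}{p\lambda}.
\end{equation*}
The derivative $\varphi'$ increases from $0$ to $1/p$, and $0<\varphi''\leq\lambda\varphi'$. Let $E'$ denote expectation over $(A,\g)$ only, and define
\begin{equation*}
\Gamma(s)=E_\h\min_{u\in\R}\big(u+E'\varphi(H-u)\big).
\end{equation*}
The function $\Gamma$ is continuous on $[0,1]$. The minimum is attained at the unique solution $u=u(s,\h)$ of
\begin{equation}
E'\varphi'(H-u)=1.\label{eq:foc}
\end{equation}
By the implicit function theorem, $u$ is continuously differentiable for $0<s<1$. From now on $\varphi'$ and $\varphi''$ are evaluated at $H-u$.

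Let $\pi_\w$ be the probability weights proportional to the terms of the sum in $H$. Put $\y_\w=\nabla N(\vv_\w)$ and
\begin{equation*}
\bar\w=\sum_\w\pi_\w\w,\qquad \bar\y=\sum_\w\pi_\w\y_\w,\qquad M=\sum_\w\pi_\w\y_\w\w^T .
\end{equation*}
Then $\nabla_\h H=\sqrt s\,\bar\w$, $\nabla_\g H=\sqrt s\,\bar\y$ and $\nabla_AH=\sqrt{1-s}\,M$. Differentiating (\ref{eq:foc}) in $\h$ gives
\begin{equation}
\nabla_\h u=\sqrt s\,\bb,\qquad \bb=\frac{E'(\varphi''\bar\w)}{E'\varphi''},\qquad\|\bb\|\leq1.\label{eq:b}
\end{equation}
By (\ref{eq:foc}), the dependence of $u$ on $s$ does not contribute to $\Gamma'$. Hence
\begin{equation}
2\Gamma'(s)=E\Big[\varphi'\Big(\frac{\g^T\bar\y}{\sqrt s}-\frac{\mbox{tr}(A^TM)}{\sqrt{1-s}}+\frac{\h^T\bar\w}{\sqrt s}\Big)\Big].\label{eq:der}
\end{equation}
We integrate each term by parts. This is legitimate because $\varphi'\bar\y$, $\varphi'M$ and $\varphi'\bar\w$ are bounded and have bounded derivatives. Write
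\begin{equation*}
\tau=\lambda\varphi'-\varphi''\geq0,\qquad J=\sum_\w\pi_\w\big(\Delta N(\vv_\w)+\lambda\|\y_\w\|^2\big).
\end{equation*}
Since $u$ does not depend on $(A,\g)$, and every $\w$ is a unit vector,
\begin{equation*}
E\frac{\varphi'\,\g^T\bar\y}{\sqrt s}=E\big(\varphi'J-\tau\|\bar\y\|^2\big),\qquad
E\frac{\varphi'\,\mbox{tr}(A^TM)}{\sqrt{1-s}}=E\big(\varphi'J-\tau\|M\|_F^2\big).
\end{equation*}
In the third term $u$ does contribute, and
\begin{equation*}
E\frac{\varphi'\,\h^T\bar\w}{\sqrt s}=E\big(\lambda\varphi'(1-\|\bar\w\|^2)+\varphi''(\bar\w-\bb)^T\bar\w\big).
\end{equation*}
By (\ref{eq:b}), $E'(\varphi''(\bar\w-\bb)^T\bar\w)=E'(\varphi''\|\bar\w-\bb\|^2)\geq0$. Also $\lambda\varphi'\geq\tau$ and $\|\bar\w\|\leq1$. Substituting in (\ref{eq:der}), we obtain
\begin{eqnarray*}
2\Gamma'(s)&\geq&E\Big[\tau\big(1-\|\bar\w\|^2-\|\bar\y\|^2+\|M\|_F^2\big)\Big]\\
&=&E\Big[\tau\sum_{\w,\w'}\pi_\w\pi_{\w'}(1-\w^T\w')(1-\y_\w^T\y_{\w'})\Big]\ \geq\ 0.
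\end{eqnarray*}
So $\Gamma(0)\leq\Gamma(1)$.

Now let $\lambda\to\infty$. The smoothed maximum is within $\log|S|/\lambda$ of the true one, and $\varphi(x)$ is within $\log2/(p\lambda)$ of $x_+/p$. Therefore $\Gamma(0)$ tends to the left side of (\ref{eq:Tp}). At $s=1$ the true maximum is $N(\g)+X(\h)$, and $X(\h)$ is a constant under $E'$. Therefore $\Gamma(1)$ tends to $T_p(N(\g))+EX$. We record the outcome.

\begin{theorem}(Comparison in the increasing convex order)
Let $S$ be a mesh and let $N:\R^m\to\R$ be $1$-Lipschitz. Then (\ref{eq:Tp}) holds for all $0<p<1$, and (\ref{eq:icx}) holds for all nondecreasing convex $\phi$.\label{thm:icx}
\end{theorem}
\begin{proof}
Inequality (\ref{eq:Tp}) has just been proved. It implies (\ref{eq:icx}) by the properties of $T_p$ listed above.
\end{proof}

\begin{theorem}(Escape through a mesh -- dimension-free upper bound)
For all $1\leq m<n$, every mesh $S$ and every $\rho\geq0$,
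\begin{equation*}
P\Big(\min_{\w\in S}\|A\w\|\leq\rho\Big)\leq e\,F_m(w_D(S)+\rho).
\end{equation*}
In particular, $\Phit(S)\leq e\,F_m(w_D(S))$.\label{thm:main}
\end{theorem}
\begin{proof}
Let $0<p<P(\xi\leq\rho)$, and choose $r$ with $F_m(r)=p$. Then $T_p(-\xi)\geq-\rho$, and $-T_p(-\|\g\|)$ is the conditional mean of $\|\g\|$ given $\|\g\|\leq r$. So (\ref{eq:Tp}) with $N=-\|\cdot\|$ gives
\begin{equation*}
w_D(S)+\rho\geq E\big(\|\g\|\ \big|\ \|\g\|\leq r\big).
\end{equation*}
The density of $\|\g\|$ is log-concave, and hence so is $F_m$. Given $\|\g\|\leq r$, the variable $F_m(\|\g\|)$ is uniform on $(0,p)$. By Jensen's inequality,
\begin{equation*}
\log F_m(w_D(S)+\rho)\geq\frac1p\int_0^p\log x\,dx=\log p-1.
\end{equation*}
Now let $p$ increase to $P(\xi\leq\rho)$.
\end{proof}

\noindent\textbf{Remark:} The passage from a convex comparison to a log-concave tail at the cost of a factor $e$ is a known device; see \cite{Bentkus} and the references there.

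\subsection{Special cases}
\label{sec:examples}

\subsubsection{Boundaries of caps}

Let $n\geq m+2$ and $0<\omega<a_{n-1}$. Choose $\theta\in(0,\pi/2)$ with $a_{n-1}\sin\theta=\omega$, and let $S=\{\w\in S^{n-1}\,|\,\w_1=\cos\theta\}$. Then $X=\h_1\cos\theta+\|(\h_2,\dots,\h_n)\|\sin\theta$, so $w_D(S)=\omega$.

Let $B$ be the squared distance from the first coordinate vector to $Y$. It has the Beta$(\frac m2,\frac{n-m}2)$ distribution, that is, the law of $\chi_m^2/(\chi_m^2+\chi_{n-m}^2)$ for independent chi-square variables. The set $Y\cap S^{n-1}$ is connected and symmetric, so on it $\w_1$ takes exactly the values in $[-\sqrt{1-B},\sqrt{1-B}]$. Consequently
\begin{equation}
\Pi(n,m,\omega)\geq\Phit(S)=P\big(a_{n-1}\sqrt B\leq\omega\big).\label{eq:rim}
\end{equation}
For fixed $m$ and $n\to\infty$, the law of $a_{n-1}\sqrt B$ tends to that of $\|\g\|$. This gives the lower bound in (\ref{eq:main}), and Theorem \ref{thm:main} gives the upper bound.

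\subsubsection{Great spheres}

The unit sphere of an $(m+1)$-dimensional subspace always meets $Y$. Its width is $a_{m+1}$, and $F_m(a_{m+1})\to1/2$ as $m\to\infty$. So the factor $e$ in Theorem \ref{thm:main} cannot be replaced by a number smaller than $2$.

\section{Escape through a mesh: the exponent}
\label{sec:exp}

We now turn to the constant $K$. We also treat the linear regime $m=\alpha n$ of \cite{StojnicLq}, where the finiteness of $n$ improves the exponent further.

\subsection{Exponent preliminaries}

By Theorem \ref{thm:gmt} with $\psi=0$, the variable $X-\|\g\|$ stochastically dominates $z-\xi$. Hence, for $c\geq0$,
\begin{equation}
\Phit(S)\leq Ee^{-c\xi}\leq e^{-c^2/2}\,Ee^{cX}\,Ee^{-c\|\g\|}.\label{eq:lift}
\end{equation}
This is Stojnic's lifted bound; see \cite[(25)]{StojnicLDP}. We estimate its two factors in terms of the function $j(r)=\frac12(r^2-1)-\log r$.

\begin{lemma}
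If $w_D(S)\leq\omega$, then $\log Ee^{cX}\leq\frac{c^2}2+cr\omega+nj(r)$ for all $c\geq0$ and $r>0$.\label{lem:X}
\end{lemma}
\begin{proof}
The dual form \cite{BG} of Talagrand's transportation inequality \cite{Talagrand} states that
\begin{equation*}
\log Ee^{f(\h)}\leq E\sup_{\x\in\R^n}\big(f(\x)-\tfrac12\|\x-\h\|^2\big).
\end{equation*}
We apply it after a dilation, which is a familiar way of bringing in the dimension. Take $f(\x)=\frac crX(\x)-\frac12(r^{-2}-1)\|\x\|^2$. A change of variables gives $Ee^{cX}=r^{-n}Ee^{f(\h)}$. The supremum above equals
\begin{equation*}
\max_{\w\in S}\tfrac12\|c\w+r\h\|^2-\tfrac12\|\h\|^2=\tfrac{c^2}2+crX(\h)+\tfrac12(r^2-1)\|\h\|^2.
\end{equation*}
Taking expectations completes the proof.
\end{proof}

\begin{lemma}
Let $c\geq0$, and let $\rho\in(0,a_m]$ solve $\rho^2+c\rho=a_m^2$. Then
\begin{equation*}
\log Ee^{-c\|\g\|}\leq-c\rho-a_m^2\,j(\rho/a_m)\leq-ca_m+\frac{c^2}4.
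\end{equation*}\label{lem:chi}
\end{lemma}
\begin{proof}
Let $\mu(c)$ and $v(c)$ be the mean and variance of the density proportional to $x^{m-1}e^{-x^2/2-cx}$ on $(0,\infty)$. Then $\mu'=-v$, and integration by parts gives $v+\mu^2+c\mu=m$. Differentiating this identity twice, we get
\begin{equation*}
v''=(2\mu+c)v'+2v(1-v).
\end{equation*}
The logarithm of the density has second derivative at most $-1$, so $v\leq1$ by the Brascamp--Lieb inequality \cite{BL}. If $v'$ were positive at some $c\geq0$, it would keep increasing from there on, and $v$ would be unbounded. Hence $v(c)\leq v(0)=m-a_m^2$. This means $\mu^2+c\mu\geq a_m^2$, so
\begin{equation*}
\mu\geq\rho=\sqrt{a_m^2+c^2/4}-c/2\geq a_m-c/2 .
\end{equation*}
The three expressions in the lemma vanish at $c=0$. Their derivatives in $c$ are $-\mu$, $-\rho$ and $-a_m+c/2$.
\end{proof}

To return to the centering used in (\ref{eq:gordon}) we need
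\begin{equation}
b_m:=\sqrt m-\frac1{4\sqrt m}\leq a_m\leq\sqrt m.\label{eq:am}
\end{equation}
The second inequality is Jensen's. For the first, note that $a_{m+2}/a_m=(m+1)/m$. This is less than $b_{m+2}/b_m$, because
\begin{equation*}
(4m+7)^2m^3-(4m-1)^2(m+1)^2(m+2)=4m^2+11m-2>0.
\end{equation*}
So $a_m/b_m$ decreases along $m,m+2,\dots$ to its limit, which is $1$.

\subsection{Exponent computation}

Let $w_D(S)\leq\omega$, where $0<\omega<a_m$, and let $0<r\leq1$. Choose $c\geq0$ so that $\rho=r\omega$ in Lemma \ref{lem:chi}. Then (\ref{eq:lift}) and the two lemmas give
\begin{equation}
\log\Phit(S)\leq nj(r)-a_m^2\,j\Big(\frac{r\omega}{a_m}\Big)
=\frac{r^2(n-\omega^2)-(n-a_m^2)}2-(n-a_m^2)\log r+a_m^2\log\frac\omega{a_m}.\label{eq:r}
\end{equation}
The right side is smallest at $r^2=(n-a_m^2)/(n-\omega^2)$. Its value there is $-\frac n2D(\frac{a_m^2}n,\frac{\omega^2}n)$, where
\begin{equation*}
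D(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.
\end{equation*}
Its value at $r=1$ is at most $-(a_m-\omega)^2$, because $j(x)\geq(1-x)^2$ on $(0,1]$. This leads to the following theorem.

\begin{theorem}(Escape through a mesh -- exact exponent)
\begin{enumerate}
\item For all $1\leq m<n$ and $0<\omega<a_m$,
\begin{equation}
\Pi(n,m,\omega)\leq\exp\Big(-\frac n2D\Big(\frac{a_m^2}n,\frac{\omega^2}n\Big)\Big)\leq e^{-(a_m-\omega)^2}.\label{eq:KL}
\end{equation}
\item If $n\to\infty$, $m/n\to\alpha$ and $\omega^2/n\to\alpha_0$, where $0<\alpha_0<\alpha<1$, then
\begin{equation*}
\frac1n\log\Pi(n,m,\omega)\to-\frac12D(\alpha,\alpha_0).
\end{equation*}
\item Inequality (\ref{eq:gordon}) holds for all $m$, $n$ and $S$ with $C=K=1$. If $0<K<1$, there is no $C$ for which it does.
\end{enumerate}\label{thm:exp}
\end{theorem}
\begin{proof}
Part 1 was derived from (\ref{eq:r}), and it gives the upper bound in part 2. By Stirling's formula, the density of $B$ at $x$ is $\exp(-\frac n2D(\alpha,x)+o(n))$, uniformly on compact subsets of $(0,1)$. So (\ref{eq:rim}) gives the matching lower bound.

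The first claim of part 3 follows from (\ref{eq:KL}) and (\ref{eq:am}). (A mesh of width zero is a single point, which $Y$ almost surely misses.) For the second claim, suppose that (\ref{eq:gordon}) holds. By (\ref{eq:main}), $F_m(b_m-t)\leq Ce^{-t^2/K}$ for $0<t<b_m$. Letting $m\to\infty$ gives $\Phi(-\sqrt2\,t)\leq Ce^{-t^2/K}$ for all $t>0$. This forces $K\geq1$.
\end{proof}

\subsection{Special case: $\ell_q$-minimization}

Let $\beta=k/n$. The sectional bound of \cite[Theorem 3]{StojnicLq} is the number $\alpha_0$ given by
\begin{equation*}
\sqrt{\alpha_0}=\inf_{\gamma>0,\,\nu\geq0}\big(\beta I_++(1-\beta)I_-+\gamma\big),\qquad
I_\pm=E\max_{x\geq0}\big(|z|x\pm\nu x^q-\gamma x^2\big).
\end{equation*}
The argument given there shows that $w_D(\Ssec)\leq\sqrt{\alpha_0n}$ for every $n$. Indeed, if $\w\in\Ssec$ and $x_i=\sqrt n|\w_i|$, then
\begin{equation*}
\sqrt n\,\h^T\w\leq\gamma n+\sum_i(|\h_i|x_i\pm\nu x_i^q-\gamma x_i^2),
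\end{equation*}
with the plus sign on the last $k$ coordinates. So if $\alpha_0n<a_m^2$, then (\ref{eq:lq}) recovers all vectors supported on these coordinates, except with probability at most $\exp(-\frac n2D(a_m^2/n,\alpha_0))$.

This exponent is at least $18$ times the one supplied by Gordon's constants. By part 2 of Theorem \ref{thm:exp}, no argument that uses only this bound on the width can improve it asymptotically. We do not claim that it is exact for $\Ssec$ itself. Table \ref{tab:lq} illustrates the gain, using the numerical value of $\alpha_0$ reported in \cite[Table 1]{StojnicLq}.

\begin{table}[htb]
\caption{Bounds on the failure probability; $q=0.5$, $n=1000$, $k=120$, $\alpha_0=0.5112$}
\centering
\begin{tabular}{||c|c|c|c||}\hline\hline
$m$ & $550$ & $600$ & $700$\\ \hline\hline
$C=3.5$, $K=18$ & $3.4$ & $2.9$ & $1.5$\\ \hline
bound of \cite{CRPW} & $0.71$ & $0.17$ & $6.3\cdot10^{-4}$\\ \hline
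Theorem \ref{thm:exp} & $0.23$ & $3.8\cdot10^{-4}$ & $1.3\cdot10^{-16}$\\ \hline\hline
\end{tabular}
\label{tab:lq}
\end{table}

\section{Escape through a mesh: the prefactor}
\label{sec:pre}

To get below $C=1$ we need to control a median by a mean, which the convex order alone cannot do. For a convex function of a Gaussian vector, such control follows from Ehrhard's inequality \cite{Ehrhard}, as Kwapie\'n observed \cite{Kwapien}. The function $-\xi$ is not convex, but we will compare it with one that is nearly so.

\subsection{Prefactor preliminaries}

We need a form of Ehrhard's inequality that uses only pairs of points at bounded distance. Let $\gamma_d$ be the standard Gaussian measure on $\R^d$.

\begin{lemma}
For all $x_1,x_2\in\R$ and $\epsilon>0$ there is an $L$, independent of $d$, with the following property. Let $G_1,G_2\subset\R^d$ be closed sets with $\gamma_d(G_i)\geq\Phi(x_i)$. Let $G_3$ be an open set that contains $(\x+\y)/2$ whenever $\x\in G_1$, $\y\in G_2$ and $\|\x-\y\|\leq L$. Then $\gamma_d(G_3)\geq\Phi(\frac{x_1+x_2}2)-\epsilon$.\label{lem:ehr}
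\end{lemma}
\begin{proof}
We follow Borell's maximum principle argument \cite{Borell}, with a quadratic penalty added. Let $R\geq1$ be so large that $\delta=\Phi(-R)$ satisfies $2\delta<\Phi(x_i)$ for $i=1,2$. Put $\kappa_0=2R/(L-1)^2$, where $L>1$ is so large that $32R\kappa_0\leq1$.

Shrink $G_1$ and $G_2$ to compact sets, losing at most $\delta$ in measure each. For $i=1,2$ choose a smooth compactly supported $f_i$ with $0\leq f_i\leq1-\delta$ and $f_i=1-\delta$ on $G_i$. Consider the midpoints of pairs, one point from each support, at distance at most $L-1$. If the supports are close enough to the $G_i$, these midpoints form a compact subset of $G_3$. Choose a smooth $f_3$ with $\delta\leq f_3\leq1-\delta$ that equals $1-\delta$ on this set and equals $\delta$ outside a compact subset of $G_3$.

For $0\leq s\leq1$ let $U_i(s,\x)=\Phi^{-1}\big(\int f_i(\x+\sqrt s\,\vv)\,d\gamma_d(\vv)\big)$. Then $U_1,U_2\leq R$ and $|U_3|\leq R$. For $s>0$ the heat equation gives
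\begin{equation}
2\,\partial_sU_i=\Delta U_i-U_i\|\nabla U_i\|^2.\label{eq:pde}
\end{equation}
With $\kappa=(1+s)\kappa_0$, define a continuous function with values in $[-\infty,\infty)$ by
\begin{equation*}
Q(s,\x,\y)=\frac{U_1(s,\x)+U_2(s,\y)}2-U_3\Big(s,\frac{\x+\y}2\Big)-\kappa\big(\|\x-\y\|^2+65R^2\big).
\end{equation*}
We have $Q<0$ at $s=0$. This follows from the choice of $f_3$ when $\|\x-\y\|\leq L-1$, and from the choice of $\kappa_0$ otherwise. We claim that $Q<0$ for all $s\leq1$.

Wherever $Q\geq0$, we have $U_1+U_2\geq-2R$, and so $U_1,U_2\in[-3R,R]$. Since $U_1$ and $U_2$ tend to $-\infty$ at spatial infinity, uniformly in $s$, the set $\{Q\geq0\}$ is compact. Suppose it is nonempty, and take a point of it with the least $s$. There $s>0$, $Q=0$ and $\partial_sQ\geq0$, and $Q$ is maximal in $(\x,\y)$.

At this point write $\dd=\x-\y$ and $\bb=\nabla U_3$. The first-order conditions are $\nabla U_1=\bb+4\kappa\dd$ and $\nabla U_2=\bb-4\kappa\dd$. Moving $\x$ and $\y$ together leaves the penalty unchanged, so $\frac12(\Delta U_1+\Delta U_2)\leq\Delta U_3$. Furthermore,
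\begin{align*}
&\tfrac12U_1\|\nabla U_1\|^2+\tfrac12U_2\|\nabla U_2\|^2-U_3\|\bb\|^2\\
&\qquad=\Big(\frac{U_1+U_2}2-U_3\Big)\|\bb\|^2+4\kappa(U_1-U_2)\bb^T\dd+8\kappa^2(U_1+U_2)\|\dd\|^2\\
&\qquad\geq\kappa\|\dd\|^2\|\bb\|^2-16R\kappa\|\dd\|\|\bb\|-16R\kappa^2\|\dd\|^2\\
&\qquad\geq-64R^2\kappa-16R\kappa^2\|\dd\|^2.
\end{align*}
Using (\ref{eq:pde}) and $\kappa\leq2\kappa_0$, we find
\begin{equation*}
\partial_sQ\leq64R^2\kappa_0+32R\kappa_0^2\|\dd\|^2-\kappa_0\big(\|\dd\|^2+65R^2\big)<0.
\end{equation*}
This contradiction proves the claim.

The inequality $Q(1,0,0)<0$ implies
\begin{equation*}
\gamma_d(G_3)+\delta\geq\Phi\Big(\frac12\sum_{i=1}^2\Phi^{-1}\big(\Phi(x_i)-2\delta\big)-130R^2\kappa_0\Big).
\end{equation*}
It remains to take first $R$ and then $L$ large.
\end{proof}

\subsection{Prefactor computation}

Fix $t>0$, and let $m\to\infty$ with $m/n\to\alpha\in[0,1)$. Consider meshes with $w_D(S)\leq\omega=a_m-t$, along a subsequence on which $\Phit(S)\to p>0$. Our aim is to bound $p$. Fix $0<\eta<1$, put $\bar\eta=\sqrt{1-\eta^2}$, and let
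\begin{equation*}
Z=\max_{\w\in S}\big(\eta\,\h^T\w-\|\bar\eta A\w+\eta\g\|\big).
\end{equation*}

\medskip\noindent\emph{Two comparisons.}
If $A'$ is an independent copy of $A$, then $\bar\eta A+\eta A'$ has the law of $A$. Apply Theorem \ref{thm:gmt} to $A'$, conditionally on $A$, with $\psi=\bar\eta\,\y^TA\w/\eta$. For $u>0$ this gives
\begin{equation}
P(Z\geq-u)\geq P(\xi+\eta z\leq u)\geq\Phit(S)\,\Phi(u/\eta).\label{eq:first}
\end{equation}
Next apply the theorem to $A$, conditionally on $(\g,\h)$, with $\psi=\eta(\g^T\y-\h^T\w)/\bar\eta$ and with fresh auxiliary vectors. It shows that $X-\|\g\|$ stochastically dominates $Z+\bar\eta z$. In particular $EZ\leq-t$.

For fixed $c\geq0$, use Lemma \ref{lem:chi}, and use Lemma \ref{lem:X} with $r=1-c\omega/(2n)$. For this $r$ we have $cr\omega+nj(r)=c\omega-c^2\alpha/4+o(1)$. It follows that
\begin{equation}
\log Ee^{cZ}\leq-ct+\frac{\sigma^2c^2}2+o(1),\qquad\sigma^2=\frac{1-\alpha}2+\eta^2.\label{eq:second}
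\end{equation}

\medskip\noindent\emph{Near convexity.}
Let $\ell=(1-\bar\eta)a_m/2$, which tends to infinity. The mesh $\{(\bar\eta\w,\eta)\,|\,\w\in S\}\subset S^n$ has width at most $\bar\eta a_m$. By Theorem \ref{thm:icx}, the variable $\min_{\w\in S}\|\bar\eta A\w+\eta\g\|$ has mean at least $2\ell$. It is $1$-Lipschitz in $(A,\g)$, so it exceeds $\ell$ with probability tending to one.

Define $\tilde Z$ like $Z$, but with $\|\vv\|$ replaced by $\|\vv\|^2/(2\ell)+\ell/2$ when $\|\vv\|<\ell$. Then $\tilde Z\leq Z$ and $P(\tilde Z\neq Z)\to0$. The gradient of the modified norm is bounded by $1$ and is $(1/\ell)$-Lipschitz. Each map $(A,\g)\mapsto\bar\eta A\w+\eta\g$ has operator norm one. So, as a function of the Gaussian vector $(A,\g,\h)$, the variable $\tilde Z$ is $\sqrt2$-Lipschitz and satisfies
\begin{equation}
\tilde Z\Big(\frac{\x+\y}2\Big)\leq\frac{\tilde Z(\x)+\tilde Z(\y)}2+\frac{\|\x-\y\|^2}{8\ell}.\label{eq:semi}
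\end{equation}

\medskip\noindent\emph{The limit law.}
By Gaussian concentration, $\tilde Z-E\tilde Z$ has uniformly sub-Gaussian tails. The means are at most $-t$, and they are bounded below by (\ref{eq:first}), since $p>0$. So along a further subsequence $\tilde Z$ converges in law to some $\zeta$. By uniform integrability and (\ref{eq:second}),
\begin{equation}
E\zeta\leq-t,\qquad Ee^{c\zeta}\leq e^{-ct+\sigma^2c^2/2}\quad(c\geq0).\label{eq:zeta}
\end{equation}
Let $\Psi(x)=\inf\{u\,|\,P(\zeta\leq u)\geq\Phi(x)\}$, so that $\zeta$ has the law of $\Psi(z)$. We show that $\Psi$ is convex.

Fix $x_1,x_2$ and $\epsilon>0$, and put $y=\frac12(\Psi(x_1)+\Psi(x_2))$. For large $m$ the sets $G_i=\{\tilde Z\leq\Psi(x_i)+\epsilon\}$ have measure at least $\Phi(x_i-\epsilon)$. Let $L$ be given by Lemma \ref{lem:ehr} for $x_1-\epsilon$, $x_2-\epsilon$ and $\epsilon$. By (\ref{eq:semi}), the lemma applies to $G_3=\{\tilde Z<y+2\epsilon\}$ as soon as $L^2/(8\ell)<\epsilon$. In the limit,
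\begin{equation*}
P(\zeta\leq y+2\epsilon)\geq\Phi\Big(\frac{x_1+x_2}2-\epsilon\Big)-\epsilon .
\end{equation*}
Letting $\epsilon\to0$ gives $\Psi(\frac{x_1+x_2}2)\leq y$. So $\Psi$ is midpoint convex, and being monotone it is convex.

Jensen's inequality and (\ref{eq:zeta}) now give $\Psi(0)\leq-t$. The Chernoff bound gives
\begin{equation*}
\Phi(-x)\leq P(\zeta\geq\Psi(x))\leq e^{-(\Psi(x)+t)_+^2/(2\sigma^2)},
\end{equation*}
so $\limsup_{x\to\infty}\Psi(x)/x\leq\sigma$. By convexity and monotonicity, $\Psi(x)\leq-t+\sigma x_+$ for all $x$. Combining this with (\ref{eq:first}), we obtain for $0<u<t$
\begin{equation}
p\,\Phi(u/\eta)\leq P(\zeta\geq-u)\leq\Phi\Big(-\frac{t-u}\sigma\Big).\label{eq:final}
\end{equation}

\begin{theorem}(Escape through a mesh -- a fixed gap in the width)
Let $t>0$ be fixed. If $m\to\infty$ and $m/n\to\alpha\in[0,1)$, then
\begin{equation*}
\Pi(n,m,a_m-t)\to\Phi\Big(-t\sqrt{\frac2{1-\alpha}}\Big).
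\end{equation*}\label{thm:window}
\end{theorem}
\begin{proof}
For the upper bound, compare the two ends of (\ref{eq:final}), and let first $\eta\to0$ and then $u\to0$. For the lower bound, use (\ref{eq:rim}). By the central limit theorem for $\chi_m^2$ and $\chi_{n-m}^2$, the variable $a_{n-1}\sqrt B-a_m$ converges in law to a centered normal variable of variance $(1-\alpha)/2$.
\end{proof}

\subsection{Special cases}

\subsubsection{$t$ bounded away from zero}

\begin{corollary}
For every $t_0>0$ there is an $m_0$ such that (\ref{eq:gordon}) holds with $C=1/2$ and $K=1$ for all $n>m\geq m_0$ and all meshes with $t\geq t_0$. This statement is false for every $C<1/2$.
\end{corollary}
\begin{proof}
By (\ref{eq:am}), it is enough to show that $\Pi(\infty,m,a_m-t)\leq\frac12e^{-t^2}$ for $t_0\leq t<a_m$.

For $m\geq2$ the density $F_m'$ has its maximum at $\sqrt{m-1}$. By Stirling's formula this maximum is at most an absolute constant $C_1$. To the left of it, $(\log F_m')''\leq-2$. Since $a_m\leq\sqrt{m-1}+1/\sqrt m$, Theorem \ref{thm:main} gives for $2\leq t<a_m$
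\begin{equation*}
\Pi(\infty,m,a_m-t)\leq eC_1\int_{t-1/\sqrt m}^\infty e^{-x^2}dx\leq\frac{e^3C_1}{t}\,e^{-t^2}.
\end{equation*}
This settles all $t\geq t_1$, for an absolute constant $t_1$.

Since $\Pi$ is nondecreasing in $n$, Theorem \ref{thm:window} with $\alpha=0$ shows that $\Pi(\infty,m,a_m-t)\to\Phi(-\sqrt2\,t)$ for each $t>0$. These functions are monotone in $t$ and the limit is continuous, so the convergence is uniform on $[t_0,t_1]$. On this interval $\Phi(-\sqrt2\,t)<\frac12e^{-t^2}$, which proves the first claim. The second follows because $a_m-b_m\to0$, and $e^{t^2}\Phi(-\sqrt2\,t)\to1/2$ as $t\to0$.
\end{proof}

\subsubsection{An arc}

Some restriction is needed in the corollary. Let $m=1$ and $n=2$, and let $S$ be an arc of length $2$. Integration in polar coordinates gives $w_D(S)=(1+\sin1)/\sqrt{2\pi}<3/4$, so $t>0$ in (\ref{eq:gordon}). On the other hand, $\Phit(S)=2/\pi$. Together with Theorem \ref{thm:exp}, this shows that the least $C$ for which (\ref{eq:gordon}) holds with $K=1$, for all $m$, $n$ and $t>0$, lies in $[2/\pi,1]$.

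\section{Conclusion}
\label{sec:conc}

We studied how much the Gaussian width of a set says about the chance that a random null space meets it. If the ambient dimension is unrestricted, the worst case is $P(\chi_m\leq\omega)$ up to a factor $e$, for every $m$ and $\omega$. Of the two constants asked about in \cite{StojnicLq}, the exact value of $18$ is $1$. The constant $3.5$ can always be lowered to $1$, and it can be lowered to $1/2$ when $t\geq t_0>0$ and $m$ is large in terms of $t_0$. These results do not move the threshold curves of \cite{StojnicLq}. They give the best failure exponent that a bound on the width can deliver.

Two numbers are not determined here. One is the best factor in Theorem \ref{thm:main}, which lies in $[2,e]$. The other is the best prefactor in (\ref{eq:gordon}) with no restriction on $m$ or $t$, which lies in $[2/\pi,1]$.

\end{document}
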